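# TESTING THE CONVEXITY OF INVARIANT FUNCTIONS ON A SUBSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a compact group of orthogonal transformations of a Euclidean space. Call a subspace a *test subspace* if every $G$-invariant function that is convex on it is convex everywhere. Lewis's normal decomposition systems supply test subspaces whose codimension is the dimension of a generic orbit. We characterize the test subspaces of every $G$ by a condition on pairs of points, and deduce lower bounds on their dimension. For connected $G$, only normal decomposition systems allow the full reduction. For $k$-tuples of $n\times n$ Hermitian matrices under simultaneous unitary similarity, the largest codimension of a test subspace falls from $n(n-1)$ when $k=1$ to exactly $n(n-1)/2$ for every $k\ge3$. We also find the exact values for tuples of real symmetric matrices and of real vectors. One tool is a bound for complex representations of a compact connected group: a complex algebraic set that meets every orbit has codimension at most the number of positive roots.

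**Key words.** convexity, group invariance, normal decomposition system, polar representation, unitary similarity, universal subspace

**AMS subject classifications.** Primary, 52A41, 15A21; Secondary, 15A60, 22E46

## 1. Introduction.

The convexity of a unitarily invariant function of one Hermitian matrix can be checked on the diagonal matrices. What is the smallest subspace that serves the same purpose for a function of several matrices, or of a tensor? Is it enough for the subspace to meet every orbit?

A small case shows what can happen. Let $f$ be a function of a real $3\times3$ matrix with $f(ux)=f(x)$ for all orthogonal $u$. By the QR factorization, $f$ is determined by its values on the six-dimensional space of upper triangular matrices. We shall see that convexity on that space does not force convexity of $f$, and that no seven-dimensional subspace suffices either. The eight-dimensional subspace $\{x\mid x_{31}=0\}$ does suffice, because one rotation carries any *two* matrices into it.

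In general, let $X\neq\{0\}$ be a finite-dimensional real inner product space and $G$ a closed subgroup of $O(X)$.

**DEFINITION 1.1.** *A subspace $Y$ of $X$ is a* test subspace *if every $G$-invariant function $f:X\to\mathbf R$ that is convex on $Y$ is convex on $X$. We write $\mu(X,G)$ for the largest codimension of a test subspace.*

Lewis [11, Thm. 4.3], unifying theorems of von Neumann [14] and Davis [7], showed that in a normal decomposition system $(X,G,\gamma)$ convexity can be tested on the span of the range of $\gamma$. These systems come from polar representations [6, 10, 12]. The widest extension we know is due to Mendes [13], who obtained a correspondence of invariant closed convex sets for "fat sections." These include the generalized sections of Gorodski, Olmos, and Tojeiro [8]. All of these results give sufficient conditions. We know of no earlier lower bound on the dimension of a test subspace, beyond the one imposed by meeting every orbit.

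Theorem 3.1 gives a necessary and sufficient condition, for every $G$. It says that $Y$ is a test subspace exactly when any two points that are the unique nearest points of their orbits to a common vector can be moved into $Y$ together. In §4 we derive a dimension bound and, for connected groups, a converse to Lewis's theorem. In §5 we prove a second bound, which shows in particular that no complex subspace smaller than Schur's triangular one meets every unitary similarity class. The examples in §§6–7 then give the following values, with $n\ge2$.

| Space and group | Generic orbit dimension | $\mu(X,G)$ |
|---|---|---|
| $k\ge3$ Hermitian $n\times n$ matrices, unitary similarity | $n^2-1$ | $n(n-1)/2$ |
| $k\ge2$ real symmetric $n\times n$ matrices, orthogonal similarity | $n(n-1)/2$ | $\lfloor (n-1)^2/4\rfloor$ |
| real $n\times n$ matrices, $x\mapsto ux$ with $u$ orthogonal | $n(n-1)/2$ | $\lfloor (n-1)^2/4\rfloor$ |
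| real $n\times n\times n$ tensors, $O(n)^3$, $n\ge7$ | $3n(n-1)/2$ | $3n^2/4+O(n)$ |

Thus a normal decomposition system removes the whole dimension of an orbit, whereas in these cases, to leading order, one can remove half of it and no more. A similar estimate holds for all but finitely many irreducible representations of each compact connected simple group (Theorem 6.3).

## 2. Aligned pairs.

Let $\mathfrak g$ be the Lie algebra of $G$, regarded as a space of skew-adjoint operators. For $x$ in $X$, write $G_x$ for the stabilizer, $T_x=\mathfrak gx$ for the tangent space of the orbit, and $N_x=T_x^\perp$. Note that $z\in N_x$ if and only if $x\in N_z$. Put
$$d=\max_x\dim T_x,\qquad c=\dim X-d .$$
A point $\xi$ is *regular* if $G_\xi$ fixes $N_\xi$ pointwise. We use the following consequences of the slice and principal orbit theorems [5]. The regular points form a dense open set. If $\xi$ is regular then $\dim T_\xi=d$, and all points of $N_\xi$ near $\xi$ have stabilizer $G_\xi$.

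**DEFINITION 2.1.** *Let $H$ be a closed subgroup of $G$. A point $x$ is* $H$-aligned with $\xi$ *if it is the unique maximizer of $\langle\cdot,\xi\rangle$ on $Hx$. A pair $(x,z)$ is* $H$-aligned *if both points are $H$-aligned with a common $\xi$. We omit $H$ when $H=G$. A pair $(x,z)$* fits in *a subspace $Y$ if $gx,gz\in Y$ for some $g$ in $G$.*

Whether a pair fits in $Y$ depends only on its span. The pairs that fit form a closed set, since $G$ is compact.

The *Dirichlet cone*
$$D_H(\xi)=\{x\mid \langle x,\xi\rangle\ge\langle hx,\xi\rangle\text{ for all }h\in H\}$$
is closed, convex, and $H_\xi$-invariant. It contains $\xi$ and meets every $H$-orbit. For $x\in D_H(\xi)$, $\delta>0$, and $h\in H$ we have
$$\langle x+\delta\xi,\xi\rangle-\langle h(x+\delta\xi),\xi\rangle\ \ge\ \tfrac{\delta}{2}\|h\xi-\xi\|^2. \tag{2.1}$$
Write $D(\xi)=D_G(\xi)$. The first-order condition for a maximum gives $D(\xi)\subset N_\xi$. Let $D^\circ(\xi)$ be the interior of $D(\xi)$ in $N_\xi$.

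**LEMMA 2.2.** *Let $\xi$ be regular.*

(a) *The cone $D^\circ(\xi)$ contains $\xi$. Each $x$ in $D^\circ(\xi)$ is aligned with $\xi$, and $\xi$ is the unique maximizer of $\langle x,\cdot\rangle$ on the manifold $G\xi$. This maximum is nondegenerate.*

(b) *The set $U=GD^\circ(\xi)$ is open, and the map $\pi$ that sends $w\in U$ to the unique point of $Gw\cap D(\xi)$ is smooth.*

(c) *The function $\sigma(w)=\max_g\langle w,g\xi\rangle$ is smooth on $U$, and its Hessian at each point of $D^\circ(\xi)$ has kernel $N_\xi$.*

*Proof.* (a) As $G\xi$ is a compact submanifold, there is a constant $C$ with $|\langle v,\eta-\xi\rangle|\le C\|v\|\|\eta-\xi\|^2$ for $v\in N_\xi$ and $\eta\in G\xi$. Hence
$$\langle\xi+v,\xi-\eta\rangle\ge(\tfrac12-C\|v\|)\|\eta-\xi\|^2,$$
so $\xi\in D^\circ(\xi)$. Any $x\in D^\circ(\xi)$ has the form $x'+\delta\xi$ with $x'\in D(\xi)$ and $\delta>0$. The other claims follow from (2.1), since $G_\xi$ fixes $x$.

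(b) Fix $x\in D^\circ(\xi)$. By (a) and the implicit function theorem, for $w$ near $x$ the function $\langle w,\cdot\rangle$ has a unique maximizer $\eta(w)$ on $G\xi$, and $\eta$ is smooth. Write $\eta(w)=g(w)\xi$ with $g(\cdot)$ smooth and $g(x)=\mathrm{id}$. Then $g(w)^{-1}w$ lies in $D(\xi)$ and is near $x$. It therefore lies in $D^\circ(\xi)$ and equals $\pi(w)$.

(c) On $U$ we have $\nabla\sigma=\eta$. Let $w\in D^\circ(\xi)$. The positive semidefinite operator $\nabla^2\sigma(w)$ vanishes on $N_\xi$, because $\sigma$ is linear on $D(\xi)$. Differentiating $\eta(gw)=g\xi$ shows that it maps $Aw$ to $A\xi$ for $A\in\mathfrak g$. So its range contains $T_\xi$. □

**LEMMA 2.3.** *Every aligned pair is a limit of pairs in sets $D^\circ(\xi)\times D^\circ(\xi)$ with $\xi$ regular.*

*Proof.* Let $x$ and $z$ be aligned with $\eta$, and take regular points $\xi_i\to\eta$. Choose $x_i\in Gx\cap D(\xi_i)$ and $z_i\in Gz\cap D(\xi_i)$. Uniqueness of the maximizers gives $x_i\to x$ and $z_i\to z$. Now add $\xi_i/i$ to both points. □

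## 3. Test subspaces.

We can now state the characterization.

**THEOREM 3.1 (characterization).** *For a subspace $Y\ne\{0\}$ the following are equivalent.*

(i) *$Y$ is a test subspace.*

(ii) *Every aligned pair fits in $Y$.*

(iii) *Every $G$-invariant function $f:X\to[-\infty,+\infty]$ that is convex on $Y$ is convex.*

(iv) *Every continuous, $G$-invariant, positively homogeneous function that is positive on $X\setminus\{0\}$ and convex on $Y$ is convex.*

Convexity in (iii) means convexity of the epigraph, and no closedness is assumed. If $-\mathrm{id}\in G$, the functions in (iv) are even, so (iv) is a statement about norms.

Clearly (iii) implies (i), and (i) implies (iv). We derive (iii) from (ii) by induction over the faces of a convex set. Call $(H,\Omega)$ *admissible* if $H$ is a closed subgroup of $G$, the set $\Omega$ is an $H$-invariant closed convex cone, and every $H$-aligned pair of points of $\Omega$ fits in $Y$. Fitting always refers to the whole group $G$. Condition (ii) says that $(G,X)$ is admissible.

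**LEMMA 3.2.** *If $(H,\Omega)$ is admissible and $\xi\in\Omega$, then $(H_\xi,\Omega\cap D_H(\xi))$ is admissible.*

*Proof.* Let $x,z\in\Omega\cap D_H(\xi)$ be $H_\xi$-aligned with $\eta$, and fix $\delta>0$. The points $x'=x+\delta\xi$ and $z'=z+\delta\xi$ lie in $\Omega$ and are also $H_\xi$-aligned with $\eta$. By (2.1), the maximizers of $\langle\cdot,\xi\rangle$ on $Hx'$ form the set $H_\xi x'$, and likewise for $z'$.

The support function of a compact set is differentiable almost everywhere, so almost every linear functional has a unique maximizer on that set. We can therefore choose $\eta_i\to\eta$ so that $\langle\cdot,\xi+\eta_i/i\rangle$ has unique maximizers $x_i$ on $Hx'$ and $z_i$ on $Hz'$. The pair $(x_i,z_i)$ is $H$-aligned and lies in $\Omega$, so it fits in $Y$.

We have $\langle x_i-x',\xi\rangle\le0\le\langle x_i-x',\xi+\eta_i/i\rangle$, and hence $\langle x_i-x',\eta_i\rangle\ge0$. Any cluster point $\bar x$ of $(x_i)$ thus satisfies
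$$\langle\bar x-x',\xi\rangle=0,\qquad\langle\bar x-x',\eta\rangle\ge0 .$$
The first relation gives $\bar x\in H_\xi x'$, and the second then gives $\bar x=x'$. Similarly $z_i\to z'$. So $(x',z')$ fits in $Y$, and we let $\delta\to0$. □

**LEMMA 3.3.** *Let $C\subset X$ be $G$-invariant with $C\cap Y$ convex, and let $(H,\Omega)$ be admissible. If $K\subset\Omega$ is a nonempty $H$-invariant compact convex set whose extreme points lie in $C$, then $K\subset C$.*

*Proof.* We use induction on $\dim K$, for all admissible $(H,\Omega)$ at once. The case $\dim K=0$ is trivial, so suppose $\dim K>0$.

Let $F$ be a proper face of $K$ exposed by a vector $\xi$, which we may take in $\operatorname{span}\Omega$. Then $F$ is $H_\xi$-invariant and lies in $\Omega\cap D_H(\xi)$. Averaging over $H$ gives an $H$-fixed point $\omega\in\operatorname{ri}\Omega$. For large $t$ the point $\xi+t\omega$ lies in $\Omega$, and it has the same stabilizer in $H$ and the same cone $D_H$ as $\xi$. So $(H_\xi,\Omega\cap D_H(\xi))$ is admissible by Lemma 3.2, and $F\subset C$ by induction. Hence $C$ contains the relative boundary of $K$.

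The centroid $w_0$ of $K$ is $H$-fixed and lies in $\operatorname{ri}K$. Any $w\in K$ lies on a chord $[u,v]$ through $w_0$ with endpoints in the relative boundary. Both $w_0$ and $u$ are $H$-aligned with $u$. So some $g\in G$ maps $w_0$ and $u$, and therefore the whole chord, into $Y$. Since $gu$ and $gv$ lie in the convex set $C\cap Y$, so does $gw$. Thus $w\in C$. □

*Proof that* (ii) *implies* (iii). Let $C$ be $G$-invariant with $C\cap Y$ convex. For $x,z\in C$, Lemma 3.3 applied to $K=\operatorname{conv}(Gx\cup Gz)$ gives $[x,z]\subset C$. So $C$ is convex. Condition (ii) passes to the subspace $Y\times\mathbf R$ of $X\times\mathbf R$, with $G$ acting trivially on $\mathbf R$. We may therefore apply this conclusion to the epigraph of $f$. □

*Proof that* (iv) *implies* (ii). Suppose that some aligned pair does not fit in $Y$. By Lemma 2.3, there are a regular $\xi$ and points $x,z\in D^\circ(\xi)$ that do not fit. If $c=1$, the line $N_\xi$ meets every orbit and so can be moved into $Y$, a contradiction. Hence $c\ge2$, and after a perturbation and rescaling we may assume that $x,z$ are independent and $\|x\|=1$. Let $v$ be a unit vector in their span orthogonal to $x$.

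For a compact neighbourhood $B\subset D^\circ(\xi)$ of $x$ in the unit sphere of $N_\xi$, consider the compact set
$$S=\{(w,u)\mid w\in B,\ u\in X,\ \|u\|=1,\ u\perp w,\ (w,u)\text{ fits in }Y\}.$$
The pairs $(x,\pm v)$ do not fit. So if $B$ is small enough, there is $\theta\in(0,1)$ with $\langle u,v\rangle^2\le\theta$ on $S$. Fix $\kappa\in(1,1/\theta)$ and a smooth function $\beta$ on the sphere of $N_\xi$, supported in $B$, with $0\le\beta\le1=\beta(x)$. Define
$$\psi(w)=\|w\|\left(1+\frac{\kappa}{M^2}\,\beta\!\left(\frac{\pi(w)}{\|w\|}\right)\cos\frac{M\langle\pi(w),v\rangle}{\|w\|}\right)$$
on $U\setminus\{0\}$, and $\psi(w)=\|w\|$ elsewhere. This function is $G$-invariant, positively homogeneous, and smooth away from the origin.

For $w\in B$ and unit vectors $u\in N_\xi$ orthogonal to $w$, we have, uniformly as $M\to\infty$,
$$\nabla^2\psi(w)[u,u]=1-\kappa\beta(w)\cos(M\langle w,v\rangle)\langle u,v\rangle^2+O(1/M).$$
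Fix $M$ so large that $\psi>0$ off the origin, $\nabla^2\psi(x)[v,v]<0$, and $\nabla^2\psi(w)[u,u]>0$ for all $(w,u)\in S$ with $u\in N_\xi$.

Let $\bar\xi$ be the average of the orbit $G\xi$, and put $s=\sigma-\langle\cdot,\bar\xi\rangle$. Then $s$ is $G$-invariant, sublinear, and nonnegative. By Lemma 2.2(c), $\nabla^2s(w)[u,u]$ is nonnegative on $S$ and is positive unless $u\in N_\xi$. Since $S$ is compact, for large $\Lambda$ the function
$$f=\psi+\Lambda s$$
satisfies $\nabla^2f(w)[u,u]>0$ throughout $S$. It is not convex, because $\nabla^2f(x)[v,v]=\nabla^2\psi(x)[v,v]<0$.

It remains to check that $f$ is convex on $Y$. Let $y\in Y$ be nonzero. If $y/\|y\|\notin GB$, then near $y$ the function $f$ equals the convex function $\|\cdot\|+\Lambda s$. If $y/\|y\|\in GB$, then $f$ is smooth near $y$. Its Hessian at $y$ annihilates $y$, by homogeneity, and is positive on $Y\cap y^\perp$, by invariance and the choice of $\Lambda$. Together the two cases show that $f|_Y$ is locally convex away from the origin, so $f$ is convex on each line in $Y$ that misses the origin. On lines through the origin it is convex because it is nonnegative and positively homogeneous. Thus (iv) fails. □

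The earlier sufficient conditions are instances of (ii). In a normal decomposition system, if $\xi=g\gamma(\xi)$ then $g\gamma(x)$ maximizes $\langle\cdot,\xi\rangle$ on $Gx$. So $g^{-1}$ moves every point aligned with $\xi$ into the range of $\gamma$. More generally, call $Y$ *fat* if it meets every orbit and contains $N_\xi$ for each regular $\xi\in Y$, as the generalized sections of [8] do. Lemma 2.3 shows that fat subspaces satisfy (ii).

The theorem also lets us use the standard device of degenerating to a subspace fixed by a triangular group.

**COROLLARY 3.4 (nested form).** *Let $G$ act diagonally on $X=V^k$. For each test subspace there is one of the same dimension of the form $Y_1\times\dots\times Y_k$, with $Y_1\subset\dots\subset Y_k\subset V$.*

*Proof.* By (ii) and the compactness of $G$, the test subspaces of a given dimension form a closed subset of the Grassmannian. By Definition 1.1, this subset is preserved by all invertible linear maps that commute with $G$.

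Multiply the $j$th component by $t$ and let $t\to\infty$. The limit of $Y$ is the direct sum of its projection on the $j$th factor and its intersection with the kernel of that projection. Doing this for each $j$ gives a product $Y_1\times\dots\times Y_k$.

If $i<j$ and $Y_i\not\subset Y_j$, add $t$ times the $i$th component to the $j$th and let $t\to\infty$. This replaces $(Y_i,Y_j)$ by $(Y_i\cap Y_j,\,Y_i+Y_j)$ and increases $\sum_j j\dim Y_j$. The process therefore ends with a nested product. □

## 4. Dimension bounds.

The size of the set of aligned pairs is measured by the integer
$$r=\max\{\dim(T_x+T_z)-d\ \mid\ \xi\text{ regular},\ x,z\in N_\xi\}. \tag{4.1}$$
We have $0\le r\le d$. The maximum does not change if we allow all $\xi$ with $\dim T_\xi=d$, because $N_\xi$ is continuous at such points and rank is lower semicontinuous. For fixed $\xi$ the maximum is attained on a dense subset of $N_\xi\times N_\xi$, so $x$ and $z$ may be taken arbitrarily near $\xi$.

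The triples $(\xi,x,z)$ in (4.1) form a manifold $E$ of dimension $\dim X+2c$. Let $E^\circ$ be the subset where $x,z\in D^\circ(\xi)$, and let $p(\xi,x,z)=(x,z)$. Every pair in $p(E^\circ)$ is aligned.

**LEMMA 4.1.** *The set $E^\circ$ is open in $E$, and the rank of $p$ at $(\xi,x,z)$ is at least $2c+\dim(T_x+T_z)$.*

*Proof.* For openness it suffices to show that if $x\in D^\circ(\xi)$, if $\xi'$ is near $\xi$, and if $x'\in N_{\xi'}$ is near $x$, then $x'\in D(\xi')$. After applying a group element near the identity, we may assume that $\xi'\in N_\xi$, so that $G_{\xi'}=G_\xi$. On the compact manifold $G/G_\xi$, the function $g\mapsto\langle x',g\xi'\rangle$ is $C^2$-close to $g\mapsto\langle x,g\xi\rangle$. The latter has a unique, nondegenerate maximum at the identity coset. That coset is a critical point of the former, and so it is also its maximizer.

If a tangent vector $(\dot\xi,0,0)$ lies in the kernel of the derivative of $p$, then differentiating $\langle A\xi,x\rangle=\langle A\xi,z\rangle=0$ for $A\in\mathfrak g$ gives $\dot\xi\in N_x\cap N_z$. The kernel thus has dimension at most $\dim X-\dim(T_x+T_z)$. □

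A *section* is a subspace $Y$ that meets every orbit and satisfies $T_y\perp Y$ for all $y\in Y$. The representation is *polar* if it has a section.

**THEOREM 4.2 (dimension).** *Every test subspace $Y$ satisfies*
$$\dim Y\ge c+r/2 .$$
*Equivalently, $\mu(X,G)\le d-r/2$. The test subspaces of dimension $c$ are exactly the sections.*

*Proof.* By Lemma 4.1, $p(E^\circ)$ contains a submanifold of dimension $2c+d+r$. Each pair in $p(E^\circ)$ fits in $Y$. It is also fixed by the stabilizer of a regular point, so its orbit in $X\times X$ has dimension at most $d$.

Let $Q$ be the algebraic set of pairs in $Y\times Y$ whose orbits have dimension at most $d$. Then $p(E^\circ)\subset GQ$. Compact linear groups are real algebraic, and the fibres of the map $G\times Q\to GQ$ have dimension at least $\dim G-d$. Counting semialgebraic dimensions [3] gives
$$2c+d+r\le\dim GQ\le\dim Q+d\le2\dim Y+d .$$

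If $\dim Y=c$, then $r=0$. For regular $\xi$ and $x,z\in N_\xi$ we then have $T_x\subset T_\xi$, so $z\perp T_x$. We may therefore add the algebraic condition $z\perp T_x$ to the definition of $Q$. The same count gives $\dim Q=2\dim Y$, whence $Q=Y\times Y$. Also $Y$ meets every orbit, since each pair $(x,x)$ is aligned. So $Y$ is a section.

Conversely, a section has dimension at least $c$ because it meets every orbit, and it lies in $N_\xi$ for each of its regular points $\xi$. It is therefore fat and of dimension $c$. □

For connected $G$, polarity is equivalent to the existence of a map $\gamma$ making $(X,G,\gamma)$ a normal decomposition system; see [10, Thm. 6.1]. This gives a converse to [11, Thm. 4.3].

**COROLLARY 4.3.** *Let $G$ be connected. Then $\mu(X,G)=d$ if and only if $(X,G,\gamma)$ is a normal decomposition system for some $\gamma$.*

Lewis's conjugacy formula [11, Thm. 4.4] is more demanding than his convexity theorem.

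**PROPOSITION 4.4 (conjugacy).** *Suppose that $Y$ meets every orbit and that $(f|_Y)^*=f^*|_Y$ for every $G$-invariant closed proper convex function $f$. Then $Y$ is fat. Every fat subspace has dimension at least $c+r$.*

*Proof.* Let $\xi\in Y$ be regular and $x\in D^\circ(\xi)$. The maximum of $\langle\cdot,\xi\rangle$ on $\operatorname{conv}Gx$ is attained only at $x$. Applying the hypothesis at $\xi$ to the indicator function of that set gives $x\in Y$. Hence $N_\xi\subset Y$.

Now let $Y$ be fat. Choose a triple attaining (4.1) with $\xi\in Y$ and with $x,z$ near $\xi$. Then $x$ and $z$ are regular points of $Y$. So $Y$ contains $N_x+N_z=(T_x\cap T_z)^\perp$, which has dimension $c+r$. □

In particular, when $r=d$ there is no proper fat subspace, and $\mu(X,G)\le d/2$.

## 5. Complex subspaces meeting every orbit.

A pair $(x,z)$ fits in $Y$ exactly when the orbit of $x+iz$ meets $Y\otimes\mathbf C$. This observation leads to a sharper bound when *all* pairs fit. Write
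$$\nu(G)=\tfrac12(\dim G-\operatorname{rank}G)$$
for the number of positive roots. In this section, dimensions of complex algebraic sets are complex dimensions.

An and Đoković studied subspaces that meet every orbit and are invariant under a maximal torus [1, 2]. For zero patterns they obtain the bound below by a dimension count that uses the torus [2, Prop. 2.4]. Without torus invariance, that count gives only half the dimension of the group. We use instead a leading-term argument, in the spirit of the Gröbner theory of [9].

**LEMMA 5.1.** *Let $K$ be a compact connected Lie group of rank $\ell$, with complexification $K_{\mathbf C}$. If a closed algebraic subset $Z$ of $K_{\mathbf C}$ satisfies $KZ=K_{\mathbf C}$, then $\dim Z\ge\nu(K)+\ell$.*

*Proof.* Fix a maximal torus, with Lie algebra $\mathfrak t$, and a system of positive roots. For each dominant weight $\lambda$, let $V_\lambda$ be the irreducible module, with a $K$-invariant Hermitian product and a unit highest weight vector $e_\lambda$. Choose $h\in i\mathfrak t$ at which all positive roots are positive and distinct weights take distinct values. As $t\to\infty$, the operator $e^{-t\lambda(h)}\exp(th)$ on $V_\lambda$ tends to the orthogonal projection onto $\mathbf Ce_\lambda$.

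Let $\Gamma$ be a countable dense subset of $K_{\mathbf C}$. For $g\in\Gamma$ and $t\in\mathbf N$, choose $k_{g,t}\in K$ with
$$z_{g,t}=k_{g,t}\exp(th)\,g\in Z .$$
For each $g$, pass to a subsequence along which $k_{g,t}\to k_g$. Since $\Gamma$ is countable, each $V_\lambda$ has a linear functional $\alpha_\lambda$ with $\alpha_\lambda(k_ge_\lambda)\neq0$ for all $g\in\Gamma$. Define a linear map into the regular functions on $Z$ by
$$\Phi:\bigoplus_\lambda V_\lambda\to\mathbf C[Z],\qquad \Phi((w_\lambda))(z)=\sum_\lambda\alpha_\lambda(zw_\lambda).$$

We claim that $\Phi$ is injective. Suppose that $(w_\lambda)\ne0$ lies in its kernel. Among the finitely many weights with $w_\lambda\ne0$, let $\lambda$ maximize $\lambda(h)$. Evaluate at $z_{g,t}$, multiply by $e^{-t\lambda(h)}$, and pass to the limit. The other summands tend to zero, leaving
$$\alpha_\lambda(k_ge_\lambda)\,\langle gw_\lambda,e_\lambda\rangle=0 .$$
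So $\langle gw_\lambda,e_\lambda\rangle=0$ for all $g\in\Gamma$, and hence for all $g\in K_{\mathbf C}$. This contradicts irreducibility.

Now fix linearly independent, strictly dominant weights $\lambda_1,\dots,\lambda_\ell$, and consider the weights $\lambda=\sum a_i\lambda_i$ with integers $R<a_i\le2R$. There are $R^\ell$ of them. By Weyl's dimension formula, each has $\dim V_\lambda\ge\varepsilon R^{\nu(K)}$, where $\varepsilon>0$ does not depend on $R$.

Each such $V_\lambda$ is a summand of $\bigotimes_iV_{\lambda_i}^{\otimes a_i}$. So the functions in $\Phi(V_\lambda)$ are polynomials of degree at most $2\ell R$ in the matrix entries of $V_{\lambda_1},\dots,V_{\lambda_\ell}$. By the growth of the Hilbert function, the restrictions of such polynomials to $Z$ span a space of dimension $O(R^{\dim Z})$. Injectivity of $\Phi$ gives $\varepsilon R^{\nu(K)+\ell}=O(R^{\dim Z})$. □

**THEOREM 5.2 (universal sets).** *Let $V$ be a finite-dimensional complex representation of a compact connected Lie group $K$. If a closed complex algebraic subset $W$ of $V$ meets every $K$-orbit, then $\dim V-\dim W\le\nu(K)$.*

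*Proof.* The set $I=\{(g,v)\in K_{\mathbf C}\times V\mid gv\in W\}$ is isomorphic to $K_{\mathbf C}\times W$, so it has dimension $2\nu(K)+\ell+\dim W$. Its fibre $Z_v$ over any $v\in V$ satisfies $KZ_v=K_{\mathbf C}$, because $W$ meets the orbit $Kgv$ for every $g$. By Lemma 5.1, $\dim I\ge\dim V+\nu(K)+\ell$. □

The upper triangular matrices under unitary similarity attain this bound.

**COROLLARY 5.3.** *If every pair in $X\times X$ fits in $Y$, then $\operatorname{codim}Y\le\nu(G)$.*

*Proof.* Let $K$ be the identity component of $G$, and write $G$ as a finite union of cosets $g_jK$. Apply the theorem to $V=X\otimes\mathbf C$ and $W=\bigcup_jg_j^{-1}(Y\otimes\mathbf C)$. □

## 6. Examples.

We begin with the family containing the example of the introduction.

**THEOREM 6.1 (tuples of vectors).** *Let $O(m)$ act on the real $m\times n$ matrices by left multiplication, and put $l=\min\{m,n\}$. The least dimension of a test subspace is $\sum_{j=1}^n\min\{2j,l\}$. It is attained by*
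$$Y=\{x\mid x_{ij}=0\text{ whenever }i>\min\{2j,l\}\}.$$

*Proof.* Let $x$ and $z$ be aligned with $\xi$. The reflection in the column space of $\xi$ fixes $\xi$, so by uniqueness it fixes $x$ and $z$. Their columns thus lie in a common space of dimension at most $l$. The Gram–Schmidt process, applied to the columns in the order $x_1,z_1,x_2,z_2,\dots$, shows that the pair fits in $Y$.

For the lower bound, take a test subspace in the nested form of Corollary 3.4. Let $S$ be a positive definite $l\times l$ matrix whose lower left $(l-j)\times j$ blocks all have full rank. Let $x$ and $z$ be $I_l$ and $S$, padded with zeros to size $m\times n$. Both are aligned with $x$: if $u_{11}$ is the leading $l\times l$ block of an orthogonal $u$, then $\langle uz,x\rangle=\operatorname{tr}(u_{11}S)\le\operatorname{tr}S$, with equality only when $u_{11}=I_l$. The first $j$ columns of $x$ and $z$ together span a space of dimension $\min\{2j,l\}$. Since the pair fits, $\dim Y_j\ge\min\{2j,l\}$. □

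When $m=n$ and $S$ has simple spectrum, this pair has $T_x\cap T_z=\{0\}$, so $r=d$. Three requirements that share one threshold in a normal decomposition system therefore separate. Meeting every orbit needs dimension $n(n+1)/2$. Testing convexity needs $n^2-\lfloor(n-1)^2/4\rfloor$. Meeting every orbit and satisfying the conjugacy formula needs $n^2$.

**THEOREM 6.2 (tensors).** *Let $O(n)^3$ act on $X=\mathbf R^n\otimes\mathbf R^n\otimes\mathbf R^n$, with $n\ge7$. Then $r=d=3n(n-1)/2$, and*
$$3\lfloor(n-2)^2/4\rfloor\le\mu(X,G)\le3n(n-1)/4 .$$

*Proof.* With indices modulo $n$, put $x=\sum e_i\otimes e_i\otimes e_i$ and $z=\sum e_i\otimes e_{i+1}\otimes e_{i+3}$. Let $A=(A^1,A^2,A^3)$ be a triple of skew matrices. For $q\ne i$, the tensor $Ax$ has entries $A^1_{qi},A^2_{qi},A^3_{qi}$ in positions $(q,i,i),(i,q,i),(i,i,q)$. Its other entries vanish. So $\dim T_x=\dim G=d$ and $z\in N_x$. Also $\dim T_z=d$, since $z\in Gx$.

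The elements of $T_z$ are supported where $j-i=1$, $k-j=2$, or $k-i=3$. If $Ax\in T_z$, then the nonzero entries of $A^1,A^2,A^3$ have $q-i$ in $\{-1,-3\}$, $\{1,-2\}$, $\{2,3\}$, respectively. For $n\ge7$ each of these sets is disjoint from its negative, so skewness gives $A=0$. Hence $r=d$, and Theorem 4.2 gives the upper bound.

For the lower bound, let $Y$ be defined by $y_{ijj}=y_{jij}=y_{jji}=0$ for $i>2j+1$. Given any two tensors, we build three orthonormal bases, starting from arbitrary unit vectors $u_1,v_1,w_1$. At step $j$, choose $u_{2j},u_{2j+1}$ so that the contractions of both tensors with $v_j\otimes w_j$ lie in $\operatorname{span}\{u_1,\dots,u_{2j+1}\}$, and do the same in the other two factors. Stop when the bases are complete. In these bases both tensors lie in $Y$, whose codimension is $3\lfloor(n-2)^2/4\rfloor$. □

The construction is a two-tensor form of the Krylov recursion of Savas and Eldén [16]. In the next result we use instead the characteristic class method of [1].

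**THEOREM 6.3 (simple groups).** *Let $K$ be a compact connected simple Lie group. For all but finitely many irreducible real representations $X$, with $G$ the image of $K$, we have $r=d=\dim K$ and*
$$\tfrac12(\dim K-\operatorname{rank}K)-1\ \le\ \mu(X,G)\ \le\ \tfrac12\dim K .$$

*Proof.* Put $q=\dim K$ and $\nu=\nu(K)$, and let $V_\lambda$ be a summand of $X\otimes\mathbf C$. Its weights are the points congruent to $\lambda$ modulo the root lattice that lie in the convex hull of the Weyl orbit of $\lambda$. Since the Weyl group acts irreducibly, this hull contains a ball about the origin of radius proportional to $\|\lambda\|$. So, with finitely many exceptions, there are at least $\nu$ strictly dominant weights, and at least $3q$ weights lie off any given hyperplane. Every nonzero $A\in\mathfrak g$ is conjugate into $\mathfrak t$, and therefore has rank at least $3q$ on $X$.

The pairs $(x,z)$ with $Ax+Bz=0$ for some unit vector $(A,B)$ in $\mathfrak g\times\mathfrak g$ form a set of dimension at most $(2q-1)+2\dim X-3q$. So some pair has $\dim(T_x+T_z)=2q$. Likewise, the points $\xi$ with $\dim T_\xi<q$ form a set of dimension at most $(q-1)+\dim X-3q$. This set cannot contain $N_x\cap N_z$, which has dimension $\dim X-2q$. Hence $r=d=q$, and Theorem 4.2 gives the upper bound.

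Let $m=\lfloor\nu/2\rfloor$, and choose weight vectors in $X\otimes\mathbf C$ for $m$ distinct strictly dominant weights. Pairing with them gives a real linear map $L:X\to\mathbf C^m$ that is equivariant under the maximal torus $T$. It is onto, because the $m$ weights and their negatives are distinct.

For any $x$ and $z$, the map $k\mapsto(L(k^{-1}x),L(k^{-1}z))$ is a section of a bundle $\bigoplus_{i=1}^m(\mathcal L_i\oplus\mathcal L_i)$ over $K/T$, where $\mathcal L_i$ is the line bundle of the $i$th weight. By strict dominance, the classes $c_1(\mathcal L_i)$ are, up to a common sign, Kähler classes [4]. Since $2m\le\nu=\dim_{\mathbf C}K/T$, the top Chern class $\prod_ic_1(\mathcal L_i)^2$ is nonzero. The section therefore has a zero. Thus every pair fits in $\ker L$, which has codimension $2m\ge\nu-1$. □

## 7. Consequences for tuples of matrices.

Let $H_n$ and $S_n$ be the real spaces of Hermitian and real symmetric $n\times n$ matrices, with $n\ge2$. The unitary group acts on $H_n^k$, and the orthogonal group on $S_n^k$, by simultaneous similarity. For $k=1$, Corollary 4.3 gives $\mu=n(n-1)$ and $\mu=n(n-1)/2$, respectively. Define
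$$\Sigma_n=\{a\in H_n\mid a_{ij}=0\text{ for }i>2j,\ \ a_{2j,2j-1}\in\mathbf R\text{ for }2j\le n\}.$$

**THEOREM 7.1 (simultaneous similarity).**

(a) *For $X=H_n^k$ with $k\ge3$, the largest codimension of a test subspace is $n(n-1)/2$. It is attained by $\Sigma_n\times H_n^{k-1}$.*

(b) *For $X=S_n^k$ with $k\ge2$, the largest codimension is $\lfloor(n-1)^2/4\rfloor$. It is attained by $(\Sigma_n\cap S_n)\times S_n^{k-1}$.*

*In both cases, for every nonzero subspace $Y$ of larger codimension there is a continuous, invariant, absolutely homogeneous function, positive off the origin, that is a norm on $Y$ but violates the triangle inequality on $X$.*

*Proof.* We first show that any two matrices $a,b\in H_n$ can be moved into $\Sigma_n$ together. Let $u_1$ be a unit eigenvector of $a$. Choose a unit vector $u_2\perp u_1$ with $bu_1\in\operatorname{span}\{u_1,u_2\}$ and $u_2^*bu_1$ real.

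For $j=2,\dots,\lfloor n/2\rfloor$ in turn, the vectors $u_1,\dots,u_{2j-2}$ are known, and they include $u_j$. Choose a two-dimensional subspace orthogonal to them whose sum with their span contains $au_j$ and $bu_j$. In that subspace take an orthonormal basis $u_{2j-1},u_{2j}$ that diagonalizes the compression of $a$, and adjust a phase to make the compression of $b$ real. If $n$ is odd, add a last vector. In this basis $a$ and $b$ lie in $\Sigma_n$. For real matrices the basis can be chosen real.

So every pair fits in the stated subspaces, which are therefore test subspaces. Since $\sum_{j\ge1}\max\{n-2j,0\}=\lfloor(n-1)^2/4\rfloor$, their codimensions are
$$2\lfloor(n-1)^2/4\rfloor+\lfloor n/2\rfloor=n(n-1)/2\qquad\text{and}\qquad\lfloor(n-1)^2/4\rfloor .$$
In each case this number is $\nu(G)$.

For optimality, enlarge $G$ by adjoining $-\mathrm{id}$. This leaves $\mathfrak g$ and $\nu(G)$ unchanged, and every test subspace remains one. By Theorem 3.1(iv), all the remaining claims follow if each test subspace $Y$ for the enlarged group has codimension at most $\nu(G)$. By Corollary 3.4 we may assume that $Y=Y_1\times\dots\times Y_k$ is nested. By Corollary 5.3 it then suffices to show that *every* pair fits in $Y$.

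Given matrices $a,b,e$, put $x^0=(a,b,0,\dots,0)$ and
$$z^0=(0,b,e,0,\dots,0)\ \text{ in case (a)},\qquad z^0=(0,b,0,\dots,0)\ \text{ in case (b)}.$$
Then $z^0\in N_{x^0}$, because $\langle Ax^0,z^0\rangle=\langle Ab,b\rangle=0$ for $A\in\mathfrak g$. Call $(a,b,e)$ *generic* if

1. $\operatorname{tr}a\ne0$, and only scalar matrices commute with both $a$ and $b$;
2. the map $(A,B)\mapsto Ax^0+Bz^0$ is injective on $\mathfrak g\times\mathfrak g$.

Each condition is Zariski open, so generic triples are dense provided each condition holds somewhere. For the first, take $a$ diagonal with distinct positive entries and $b$ with all entries one. For the second in case (b), take $a$ and $b$ with simple spectra, so that neither commutes with a nonzero real skew matrix.

For the second in case (a), let $P$ be the cyclic shift and $\Delta$ the diagonal matrix of successive $n$th roots of unity. The $n^2$ matrices $P^i\Delta^j$ are linearly independent. So the algebras generated by $\Delta$, by $P$, and by $P\Delta$ are maximal commutative $*$-algebras, and they are linearly independent modulo the scalars. Take $a,b,e$ Hermitian with these three algebras as commutants. Then $Aa=(A+B)b=Be=0$ forces $A=B=0$.

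For a generic triple, $x^0$ has trivial stabilizer and so is regular. For small $\delta>0$ the triple $(x^0,x^0,x^0+\delta z^0)$ lies in $E^\circ$. By condition 2 and Lemma 4.1, $p$ has rank $2c+2d=2\dim X$ there. So all pairs near $(x^0,x^0+\delta z^0)$ are aligned. Since fitting depends only on the span, all pairs near $(x^0,z^0)$ fit in $Y$.

Now let $(x,z)$ be any pair for which $(a,b,e)=(x_1,z_1,x_2)$ is generic. For small $\varepsilon>0$ there is $g\in G$ with
$$g(x^0+\varepsilon x)\in Y,\qquad g(z^0+\varepsilon z)\in Y .$$
The first components give $ga,gb\in Y_1$. The second component of the first vector then gives $ge\in Y_2$. As the $Y_j$ are nested, $gx^0$ and $gz^0$ lie in $Y$, and hence so do $gx$ and $gz$. Such pairs $(x,z)$ are dense, so every pair fits in $Y$. □

Staircase reductions like the one in the first part of the proof are familiar; see Patnaik, Petrovic, and Weiss [15]. The content of the theorem is that no smaller subspace, of any shape, tests convexity.

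Theorem 7.1 does not cover two Hermitian matrices, which is the case of one complex matrix $a+ib$ under unitary similarity. There we can determine $\mu$ only to leading order.

**PROPOSITION 7.2 (one complex matrix).** *For $X=H_n^2$,*
$$n(n-1)/2\le\mu(X,G)\le(n+3)(n-1)/2 .$$
*The upper triangular matrices do not form a test subspace for any $n\ge2$.*

*Proof.* Every pair fits in $\Sigma_n\times H_n$, which gives the lower bound. Take $a$ and $b$ with simple spectra and only scalars in their common commutant. Then $\xi=(a,b)$ is regular, $d=n^2-1$, and the points $x=(a,0)$ and $z=(0,b)$ are aligned with $\xi$. Since $\dim(T_x+T_z)=2n(n-1)$, we have $r\ge(n-1)^2$, and Theorem 4.2 gives the upper bound. Finally, if $a$ and $ib$ were triangular in one orthonormal basis, both would be diagonal and would commute. So this aligned pair does not fit in the triangular matrices. □
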